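# On the boundedness of multipliers in the hyperbolic and other non-safeguarded augmented Lagrangian methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [E. G. Birgin, G. Haeser, N. Maculan and L. Mallma Ramirez, *On the global convergence of a general class of augmented Lagrangian methods*, 2024], several non-safeguarded methods were shown to generate bounded multipliers, provided that the whole primal sequence converges to a strong-quasinormal point. For the hyperbolic method we relax both hypotheses. The multipliers are bounded as soon as the primal sequence is bounded and its limit points satisfy a strictly weaker condition, which we call quadratic pseudonormality. The penalty parameter may be constant or vary freely above its initial value. In this generality, the condition cannot be weakened at feasible points: wherever it fails, some continuously differentiable objective admits a run with constant penalty that converges to the point with unbounded multipliers. In particular, neither quasinormality nor the error bound condition is sufficient. For runs converging to a feasible point, we also show that pseudonormality is the exact condition for the exponential method, and that the log-sigmoid method with constant penalty has a sharp penalty threshold.

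**Key words:** Nonlinear optimization, augmented Lagrangian methods, constraint qualifications, bounded multipliers.

**AMS subject classifications:** 90C30, 65K05.

## 1 Introduction

Augmented Lagrangian methods compute a primal sequence together with a dual sequence of approximate Lagrange multipliers. For the safeguarded Powell-Hestenes-Rockafellar (PHR) method, boundedness of the dual sequence is well understood. It holds under relaxed quasinormality [3] and, for constraints with locally Lipschitz derivatives, the error bound condition is the weakest constraint qualification that guarantees it [2]. See [12] for composite problems and [8] for safeguards that are allowed to grow.

Less is known without safeguards, where limit points need not be stationary [13]. This case includes the hyperbolic method [18, 14]. Extending [7], Birgin, Haeser, Maculan and Mallma Ramirez [10, Theorem 2.1] obtained dual boundedness, feasibility and the Karush-Kuhn-Tucker (KKT) conditions under *strong-quasinormality*. Their theorem is the closest predecessor of ours, and it has two limitations. It is applied to non-safeguarded methods only when the whole primal sequence converges, and strong-quasinormality fails even for the linear constraints $x\le0$, $-x\le0$. The recent work [9] treats individual limit points of related multiplicative methods on manifolds, but under a generalized Mangasarian-Fromovitz condition, which is stronger still.

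We introduce a family of conditions, $\sigma$-pseudonormality for $\sigma\ge0$, that become weaker as $\sigma$ grows. At feasible points, $\sigma=0$ gives the pseudonormality of Bertsekas and Ozdaglar [6]. Already this case is strictly weaker than strong-quasinormality. A point is *quadratically pseudonormal* if it is $\sigma$-pseudonormal for some $\sigma$. Our results are as follows.

- The hyperbolic method has bounded multipliers whenever the primal sequence is bounded and all its limit points are quadratically pseudonormal. If the sequence converges, its limit is a KKT point. With the usual adaptive penalty update, every feasible limit point is a KKT point even without convergence (Theorem 3.1).
- At a feasible point, quadratic pseudonormality is necessary and sufficient for all hyperbolic runs converging to that point to have bounded multipliers, for all objectives and all admissible penalty sequences (Corollary 4.1).
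- For convergent runs of the classical PHR, exponential and log-sigmoid methods, $0$-pseudonormality can replace strong-quasinormality (Theorem 3.2). At feasible points this is exact for the exponential method, while for the log-sigmoid method the condition needed depends on the penalty parameter (Corollary 4.1).

Thus the conclusions of [10] are strengthened for each non-safeguarded method considered there. Moreover, the right constraint qualification depends on the augmented Lagrangian function.

Section 2 contains the new condition and a general boundedness theorem. Section 3 applies it to particular methods, Section 4 proves necessity, and Section 5 lists what remains open.

**Notation.** The Euclidean norm is $\|\cdot\|$, and dist is the associated distance. We write $t_+=\max\{0,t\}$ and $\operatorname{supp}\alpha=\{i:\alpha_i\ne0\}$. The open positive orthant is $\mathbb R^p_{++}$. The matrix $\nabla g(x)$ has columns $\nabla g_i(x)$. For $\theta\in\mathbb R$ and $t>0$,
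$$Y_\theta(t):=\int_1^t v^{-1-\theta}\,dv,$$
so that $Y_{-1}(t)=t-1$, $Y_0(t)=\log t$ and $Y_1(t)=1-1/t$.

## 2 A general boundedness theorem

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^p$ be continuously differentiable. The problem is
$$\text{Minimize } f(x)\ \text{ subject to }\ g(x)\le0. \tag{1}$$
We call $(x,\mu)$ a KKT pair if $\nabla f(x)+\nabla g(x)\mu=0$, $g(x)\le0$, $\mu\ge0$ and $\mu_ig_i(x)=0$ for all $i$.

We use the framework of [10]. An augmented Lagrangian $\mathcal L$ comes with an update formula $\phi$, here assumed nonnegative, such that
$$\nabla\mathcal L(x;\bar\mu,\rho)=\nabla f(x)+\nabla g(x)\phi(x,\bar\mu,\rho).$$

**Algorithm 2.1** ([10]). Choose $\bar\mu^1$, $\rho_1>0$ and tolerances $0\le\varepsilon_k\to0$. For $k=1,2,\dots$:

**Step 1.** Find $x^k$ with $\|\nabla\mathcal L(x^k;\bar\mu^k,\rho_k)\|\le\varepsilon_k$.

**Step 2.** Set $\mu^k:=\phi(x^k,\bar\mu^k,\rho_k)$.

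**Step 3.** Choose $\bar\mu^{k+1}$ and $\rho_{k+1}\ge\rho_1$.

Every run satisfies
$$\nabla f(x^k)+\nabla g(x^k)\mu^k\to0. \tag{2}$$
One possible penalty update is the *adaptive rule*, with parameters $\tau\in[0,1)$ and $\gamma>1$. Let $E_k:=\max_i\max\{g_i(x^k)_+,|\mu_i^kg_i(x^k)|\}$. The rule keeps $\rho_{k+1}=\rho_k$ if $k=1$ or $E_k\le\tau E_{k-1}$, and sets $\rho_{k+1}=\gamma\rho_k$ otherwise.

We make two assumptions on a run. The first is weaker than Assumption A2 of [10]. The second is a quantitative substitute for their Assumption A4.

**Assumption B1** *If $x^k\to x^*$ along an infinite set $\mathcal K$ and $g_i(x^*)<0$, then $\{\mu_i^k\}_{k\in\mathcal K}$ is bounded.*

**Assumption B2($\sigma$)** *There are $\theta\in\mathbb R$ and $R,r>0$ such that, whenever $k\ge2$, $\mu_i^k>R$ and $|g_i(x^k)|\le r$,*
$$Y_\theta(\mu_i^k)-Y_\theta(\max\{\mu_i^{k-1},R\})\le\rho_k\big(g_i(x^k)-\sigma g_i(x^k)^2\big).$$

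Measuring multipliers in coordinates that make the update additive is familiar from Bregman multiplier methods [11, 17]. Here we also exploit the negative quadratic term.

For $x\in\mathbb R^n$, define the polyhedral cone
$$C(x):=\{\alpha\in\mathbb R^p_+:\ \nabla g(x)\alpha=0,\ \ \alpha_i=0\text{ if }g_i(x)<0\}.$$

**Definition 2.1** *Let $\sigma\ge0$. A point $x^*$, feasible or not, is $\sigma$-pseudonormal if it has a neighborhood $U$ such that every $\alpha\in C(x^*)$ satisfies $\alpha^Tg(x^*)=0$ and*
$$\sum_{i=1}^p\alpha_i\big(g_i(x)-\sigma g_i(x)^2\big)\le0\quad\text{for all }x\in U. \tag{3}$$
*It is quadratically pseudonormal if this holds for some $\sigma\ge0$.*

The equality $\alpha^Tg(x^*)=0$ says that $g_i(x^*)=0$ on $\operatorname{supp}\alpha$, and it is automatic at feasible points. By linearity in $\alpha$, it suffices to check the definition on finitely many generators of $C(x^*)$. We first show that the condition is stable.

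**Lemma 2.1** *If $x^*$ is $\sigma$-pseudonormal, then every $x$ near $x^*$ is $\sigma$-pseudonormal and satisfies $C(x)\subseteq C(x^*)$.*

*Proof:* Take $U$ open and so small that $\sigma|g_i|<1$ on $U$ whenever $g_i(x^*)=0$. We claim that, for $x\in U$ and $\alpha\in C(x^*)$,
$$g_i(x)\ge0\ \text{ on }\operatorname{supp}\alpha\quad\Longrightarrow\quad g_i(x)=0\ \text{ on }\operatorname{supp}\alpha,\ \text{ and }\ \alpha\in C(x). \tag{4}$$
Indeed, all terms in (3) are then nonnegative, so $g_i(x)=0$ on $\operatorname{supp}\alpha$. Hence $x$ maximizes the left side of (3) over $U$. Its gradient at $x$, which is $\nabla g(x)\alpha$, therefore vanishes.

Suppose that $z^\ell\to x^*$ and $C(z^\ell)\not\subseteq C(x^*)$ for all $\ell$. Choose a unit vector $\beta^\ell$ of minimal support in $C(z^\ell)\setminus C(x^*)$. Along a subsequence, $\operatorname{supp}\beta^\ell$ is a fixed set $T$ and $\beta^\ell\to\alpha$. Then $0\ne\alpha\in C(x^*)$ and $\operatorname{supp}\alpha\subseteq T$. By (4), $\alpha\in C(z^\ell)$ for large $\ell$.

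Let $t>0$ be the largest number with $\beta^\ell-t\alpha\ge0$. This vector lies in $C(z^\ell)$ and has smaller support than $\beta^\ell$, so it lies in $C(x^*)$. Thus $\beta^\ell\in C(x^*)$, a contradiction. The inclusion just proved, (3) and (4) give $\sigma$-pseudonormality near $x^*$. □

We now compare Definition 2.1 with known conditions.

- A point $x^*$ is *strong-quasinormal* [10] if there is no nonzero $\alpha\in C(x^*)$ such that each $g_i$, $i\in\operatorname{supp}\alpha$, takes positive values arbitrarily near $x^*$.
- A feasible point is *quasinormal* if there is no nonzero $\alpha\in C(x^*)$ for which these functions are simultaneously positive at points arbitrarily near $x^*$.
- A feasible point satisfies the *constant positive linear dependence* condition (CPLD) if, for every nonzero $\alpha\in C(x^*)$, the gradients $\nabla g_i(x)$, $i\in\operatorname{supp}\alpha$, are linearly dependent for all $x$ near $x^*$.

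**Proposition 2.1**

*(a) Strong-quasinormality implies $0$-pseudonormality.*

*(b) If $g$ is affine and (1) is feasible, every point of $\mathbb R^n$ is $0$-pseudonormal.*

*(c) At a feasible point near which $\nabla g$ is Lipschitz, CPLD implies quadratic pseudonormality.*

*(d) At a feasible point, quadratic pseudonormality implies quasinormality.*

*Proof:* (a) Let $Z$ be the set of $i$ such that $g_i(x^*)=0$ and $g_i\le0$ near $x^*$. For these indices $\nabla g_i(x^*)=0$. Given $\alpha\in C(x^*)$, setting its components in $Z$ to zero gives another element of $C(x^*)$, which must vanish by strong-quasinormality. Hence $\operatorname{supp}\alpha\subseteq Z$, and (a) follows.

(b) For $\alpha\in C(x^*)$, the function $\alpha^Tg$ is constant. It is nonnegative at $x^*$ and nonpositive at a feasible point, so it is zero.

(c) We use a constant rank reduction, as in [4]. The cone $C(x^*)$ is generated by finitely many nonzero elements of minimal support. Let $\alpha$ be one of them, with support $S$, and fix $l\in S$. By minimality, $\alpha$ spans the linear relations among $\{\nabla g_i(x^*)\}_{i\in S}$. Therefore $y=(g_i)_{i\in S\setminus\{l\}}$ can be completed by affine functions to a local coordinate map. This map and its inverse have Lipschitz derivatives.

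By CPLD, $g_l$ does not depend on the added coordinates. Thus $g_l=G(y)$, where $\nabla G$ is Lipschitz, $G(0)=0$ and $\partial_iG(0)=-\alpha_i/\alpha_l$. (If $S=\{l\}$, then $g_l$ vanishes near $x^*$.) Hence $\alpha^Tg(x)=O(\|y\|^2)$, which gives (3) for large $\sigma$.

(d) This follows from (4). □

**Example 2.1** In both systems below, $x^*=0\in\mathbb R^2$ and $C(x^*)$ is generated by $(1,1)$.

(a) Let $g(x)=(x_1,\ x_1^2-x_1-x_2^2)$. Since $g_1+g_2=x_1^2-x_2^2\le g_1^2$, the origin is $1$-pseudonormal. It satisfies neither $0$-pseudonormality nor CPLD.

(b) Let $g(x)=(x_1,\ -x_1(1+x_2))$. Near the origin the two functions are never both positive, and the distance to the feasible set is $|x_1|\le2\|g(x)_+\|$. So quasinormality and the error bound condition hold. However, at $x=(t^2,-t)$ we have $g_1+g_2=t^3$ and $g_1^2+g_2^2=O(t^4)$. Letting $t\downarrow0$ shows that quadratic pseudonormality fails.

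Assumption B2($\sigma$) and (3) control $\sum_i\alpha_iY_\theta(\mu_i^k)$ only while $x^k$ is near a point $x^*$ with $\alpha\in C(x^*)$. If the iterates jump between limit points, the controlled quantities keep changing. The next lemma combines them into a single function. Its hierarchy of constants over intersections is inspired by work on bounded orbits of projections onto finitely many affine subspaces [1, 5, 15], although no result of those papers is used.

**Lemma 2.2** *Let $\theta\in\mathbb R$ and let $C_1,\dots,C_N\subseteq\mathbb R^p_+$ be nonempty closed cones. There are $\eta>0$ and $\Phi:\mathbb R^p_{++}\to\mathbb R$, satisfying $\|\mu\|_\infty\le\Phi(\mu)\le\|\mu\|_\infty/\eta$, with the following property. If $\Phi(\mu)>\Phi(\nu)$ and $\operatorname{dist}(\mu,C_j)\le\eta\|\mu\|_\infty$, then some $\alpha\in C_j$ satisfies*
$$\sum_{i=1}^p\alpha_i\big(Y_\theta(\mu_i)-Y_\theta(\nu_i)\big)>0\qquad\text{and}\qquad\mu_i\ge\eta\|\mu\|_\infty\ \text{ for }i\in\operatorname{supp}\alpha.$$

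*Proof:* Write $Y=Y_\theta$ and $w(t)=\int_1^tv^{-\theta}dv$. For $a,t>0$, let
$$D(a,t):=w(t)-w(a)-a\big(Y(t)-Y(a)\big).$$
We have $D(t,t)=0$ and $\partial_aD(a,t)=Y(a)-Y(t)$, so $D(a,t)$ increases strictly as $a$ moves away from $t$. In particular, $t_\ell\to t>0$ and $D(a_\ell,t_\ell)\to0$ imply $a_\ell\to t$.

For $\emptyset\ne S\subseteq\{1,\dots,p\}$ and $J\subseteq\{1,\dots,N\}$, call $\alpha\in\mathbb R^p_+$ *admissible for $(S,J)$* if $\operatorname{supp}\alpha=S$ and $\alpha\in C_j$ for all $j\in J$. For $z\in\mathbb R^p_{++}$, define
$$D_{S,J}(z):=\inf\Big\{\sum_{i\in S}D(\alpha_i,z_i):\ \alpha\text{ admissible for }(S,J)\Big\}\in[0,+\infty].$$
Note that $D_{S,\emptyset}\equiv0$.

*Part 1: a compactness statement.* For all $\omega,b>0$ there is $\delta=\delta(\omega,b)\in(0,b/2)$ such that, for all $S,J,j$ and $z\in(0,1]^p$, the conditions
$$z_i\ge\frac\omega2\ \ (i\in S),\qquad w(z_i)\le w(\delta)+\delta\ \ (i\notin S),\qquad D_{S,J}(z)\le\delta,\qquad\operatorname{dist}(z,C_j)\le\delta \tag{5}$$
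imply $D_{S,J\cup\{j\}}(z)<b/2$.

Otherwise there are counterexamples $z^\ell\to\bar z$ with $\delta_\ell\to0$ and fixed $S,J,j$. Since $w$ is strictly increasing, the first two conditions give $\operatorname{supp}\bar z=S$. By the third, there are vectors admissible for $(S,J)$ that converge to $\bar z$. By the fourth, $\bar z\in C_j$. As the cones are closed, $\bar z$ is admissible for $(S,J\cup\{j\})$. Hence $D_{S,J\cup\{j\}}(z^\ell)\le\sum_{i\in S}D(\bar z_i,z_i^\ell)\to0$, a contradiction.

*Part 2: construction of $\Phi$.* Put $\omega_1=1$. For $m=1,\dots,p$, define successively
$$b_{m,N}:=w(\omega_m)-w(\omega_m/2),\qquad b_{m,l}:=\delta(\omega_m,b_{m,l+1})\quad(l=N-1,\dots,0),$$
and $\omega_{m+1}:=\min\{\omega_m,b_{m,0}\}$. Set $\eta:=\omega_{p+1}/2$. With $G_\emptyset:=0$, let
$$G_S(z):=\sum_{i\in S}w(z_i)-\sum_{m=1}^{|S|}w(\omega_m),\qquad F(z):=\max_{S\ne\emptyset,\ J}\big\{G_S(z)-D_{S,J}(z)+b_{|S|,|J|}\big\}.$$
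The function $F$ is finite on $\mathbb R^p_{++}$. It is the supremum, over all $(S,J)$ and all admissible $\alpha$, of the functions
$$F_{S,J,\alpha}(z):=G_S(z)-\sum_{i\in S}D(\alpha_i,z_i)+b_{|S|,|J|}=\sum_{i\in S}\alpha_iY(z_i)+\text{constant}. \tag{6}$$
So $F$ is a finite convex function of $(Y(z_1),\dots,Y(z_p))$ on an open box, and it is therefore continuous.

If $\|z\|_\infty\ge1$, a singleton $S$ with $J=\emptyset$ shows that $F(z)>0$. If $\|z\|_\infty<\eta$, then $z_i<\omega_m/2$ for all $i$ and $m$. In that case $G_S(z)+b_{|S|,N}<0$ for all $S\neq\emptyset$, so $F(z)<0$. Consequently
$$\Phi(\mu):=\max\{s>0:F(\mu/s)\ge0\}$$
is well defined, satisfies the stated bounds, and has $F(\mu/\Phi(\mu))=0$.

*Part 3: verification.* Let $\mu,\nu,j$ be as in the statement. Put $s=\Phi(\mu)$ and $z=\mu/s\in(0,1]^p$, so that $F(\nu/s)<0=F(z)$. Let $(S,J)$ attain the maximum defining $F(z)$, and write $m=|S|$, $l=|J|$.

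Taking $J=\emptyset$ in the definition of $F$ shows that $G_T(z)\le0$ for every $T$. Since $G_S(z)+b_{m,l}=D_{S,J}(z)\ge0$, we obtain
$$G_S(z)\ge-b_{m,l}\qquad\text{and}\qquad D_{S,J}(z)\le b_{m,l}.$$
For $i\in S$, it follows that
$$w(z_i)-w(\omega_m)=G_S(z)-G_{S\setminus\{i\}}(z)\ge-b_{m,l}\ge-b_{m,N},$$
so $z_i\ge\omega_m/2\ge\eta$. For $i\notin S$,
$$w(z_i)-w(\omega_{m+1})=G_{S\cup\{i\}}(z)-G_S(z)\le b_{m,l},$$
and $\omega_{m+1}\le b_{m,l}$. Finally, $\operatorname{dist}(z,C_j)\le\eta\le b_{m,l}$. Hence (5) holds with $\omega=\omega_m$ and $\delta=b_{m,l}$.

If $j\notin J$, then $l<N$, and Part 1 gives $D_{S,J\cup\{j\}}(z)<b_{m,l+1}/2$. This would imply
$$F(z)>G_S(z)+b_{m,l+1}/2>G_S(z)+b_{m,l}\ge0,$$
which is false. Therefore $j\in J$.

Since the supremum of $F_{S,J,\alpha}(z)$ over admissible $\alpha$ is zero, one such $\alpha$ satisfies
$$F_{S,J,\alpha}(z)>F(\nu/s)\ge F_{S,J,\alpha}(\nu/s).$$
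This $\alpha$ lies in $C_j$. The first conclusion follows from (6) and the identity $Y(t/s)-Y(t'/s)=s^\theta(Y(t)-Y(t'))$. The second holds because $\mu_i=sz_i\ge\eta\|\mu\|_\infty$ on $S$. □

We can now prove the general result.

**Theorem 2.1** *Consider a run of Algorithm 2.1 satisfying Assumptions B1 and B2($\sigma$). If $\{x^k\}$ is bounded and all its limit points are $\sigma$-pseudonormal, then $\{\mu^k\}$ is bounded.*

*Proof:* Let $\theta,R,r$ be as in B2($\sigma$). The set of limit points is compact. By Lemma 2.1, it is covered by open neighborhoods $U_1,\dots,U_N$ of limit points $a^1,\dots,a^N$ such that, with $C_j:=C(a^j)$, every $x\in U_j$ satisfies:

- $C(x)\subseteq C_j$;
- inequality (3) for all $\alpha\in C_j$;
- $|g_i(x)|\le r$ whenever $g_i(a^j)=0$.

Take $\eta$ and $\Phi$ from Lemma 2.2, and put $\hat\mu_i^k:=\max\{\mu_i^k,R\}$. Suppose that $\{\mu^k\}$ is unbounded. Let $\mathcal K$ be the infinite set of $k\ge2$ at which $\Phi(\hat\mu^k)$ exceeds all its previous values. Along $\mathcal K$ we have $\Phi(\hat\mu^k)\to\infty$, and hence $\|\mu^k\|_\infty\to\infty$.

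Passing to a subsequence of $\mathcal K$, we may assume that $x^k\to a\in U_j$ and $\mu^k/\|\mu^k\|_\infty\to\beta$. By (2), $\nabla g(a)\beta=0$. By B1, $\beta_i=0$ whenever $g_i(a)<0$. Thus $\beta\in C(a)\subseteq C_j$.

Since also $\hat\mu^k/\|\hat\mu^k\|_\infty\to\beta$, we can fix $k\in\mathcal K$ such that
$$x^k\in U_j,\qquad\operatorname{dist}(\hat\mu^k,C_j)\le\eta\|\hat\mu^k\|_\infty,\qquad\eta\|\hat\mu^k\|_\infty>R.$$
Apply Lemma 2.2 to $\hat\mu^k$ and $\hat\mu^{k-1}$ to obtain $\alpha\in C_j$. For $i\in\operatorname{supp}\alpha$ we have $\mu_i^k=\hat\mu_i^k>R$. We also have $g_i(a^j)=0$, so $|g_i(x^k)|\le r$. By B2($\sigma$) and (3),
$$0<\sum_i\alpha_i\big(Y_\theta(\hat\mu_i^k)-Y_\theta(\hat\mu_i^{k-1})\big)\le\rho_k\sum_i\alpha_i\big(g_i(x^k)-\sigma g_i(x^k)^2\big)\le0,$$
a contradiction. □

## 3 Particular non-safeguarded methods

From now on $\bar\mu^{k+1}=\mu^k$ and $\mu^0:=\bar\mu^1>0$. In each method below, $\mathcal L$ is $f$ plus one term per constraint, and
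$$\mu_i^k=u\big(\mu_i^{k-1},\rho_kg_i(x^k)\big).$$

| Method | Term for constraint $i$ | $u(t,s)$ |
|---|---|---|
| Hyperbolic [18, 10] | $\bar\mu_ig_i+\sqrt{\bar\mu_i^2g_i^2+\rho^{-2}}$ | $t\big(1+ts/\sqrt{1+t^2s^2}\big)$ |
| PHR | $\frac\rho2(g_i+\bar\mu_i/\rho)_+^2$ | $(t+s)_+$ |
| Exponential [17] | $\frac{\bar\mu_i}\rho e^{\rho g_i}$ | $te^s$ |
| Log-sigmoid [16], with $\rho$ rescaled | $\frac{\bar\mu_i}\rho\log(1+e^{2\rho g_i})$ | $te^s/\cosh s$ |

As observed in [10], if these updates are applied along any sequence $x^k\to x^*$, then
$$g_i(x^*)<0\ \Longrightarrow\ \mu_i^k\to0,\qquad\qquad g_i(x^*)>0\ \Longrightarrow\ \mu_i^k\to+\infty. \tag{7}$$
Indeed, $u$ is continuous, nondecreasing in $s$, and satisfies $u(t,-c)<t<u(t,c)$ for $t,c>0$. In the first case, $\mu_i^k$ is eventually nonincreasing, and its limit $t$ satisfies $t\le u(t,-c)$ for some $c>0$. Hence $t=0$. In the second case, $\mu_i^k$ is eventually positive and increasing, and a finite limit would satisfy $t\ge u(t,c)$, which is impossible.

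### 3.1 Hyperbolic augmented Lagrangian

The reciprocal of $1+v/\sqrt{1+v^2}$ is $1+v^2-v\sqrt{1+v^2}$. For the hyperbolic update this gives
$$\frac1t-\frac1{u(t,s)}=s-\frac{2ts^2}{1+ts+\sqrt{1+t^2s^2}}.$$
The denominator lies between $1$ and $2(1+t|s|)$. Therefore
$$s-2ts^2\ \le\ Y_1(u(t,s))-Y_1(t)\ \le\ s-\frac{ts^2}{1+t|s|}. \tag{8}$$
The coefficient of the quadratic term grows with the multiplier $t$. This is why the method can handle every value of $\sigma$.

**Theorem 3.1** *Consider a run of the hyperbolic method, with arbitrary $\rho_k\ge\rho_1$. Suppose that $\{x^k\}$ is bounded and that all its limit points are quadratically pseudonormal. Then $\{\mu^k\}$ is bounded. Moreover:*

*(a) If $x^k\to x^*$, then $(x^*,\mu^*)$ is a KKT pair for every limit point $\mu^*$ of $\{\mu^k\}$. In particular, $x^*$ is feasible.*

*(b) If $\rho_k\to\infty$, or if the adaptive rule is used, then every limit point $(x^*,\mu^*)$ of $\{(x^k,\mu^k)\}$ with $x^*$ feasible is a KKT pair.*

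*Proof:* By Lemma 2.1, the sets of $\sigma$-pseudonormal points are open, and they increase with $\sigma$. By compactness, a single $\sigma>0$ serves for all limit points.

From (8) we obtain
$$\frac1{\mu_i^k}\ge\frac1{\mu_i^{k-1}}-\rho_kg_i(x^k),\qquad\text{and hence}\qquad-\mu_i^kg_i(x^k)\le\frac1{\rho_k}. \tag{9}$$
Since $\rho_k\ge\rho_1$, this proves B1.

For B2($\sigma$), take $\theta=1$, $R=4\sigma/\rho_1$ and $r=1/(2\sigma)$. Suppose that $\mu_i^k>R$ and $|g_i(x^k)|\le r$. Since $u(t,s)<2t$, we have $t:=\mu_i^{k-1}>R/2$. With $s=\rho_kg_i(x^k)$,
$$\frac{ts^2}{1+t|s|}=\frac{\rho_k\,g_i(x^k)^2}{(\rho_kt)^{-1}+|g_i(x^k)|}\ge\rho_k\sigma g_i(x^k)^2.$$
Now (8) and the monotonicity of $Y_1$ give B2($\sigma$). By Theorem 2.1, $\{\mu^k\}$ is bounded.

Statement (a) follows from (2) and (7). In (b), only complementarity remains to be checked. If $\rho_k\to\infty$, it follows from (9) and feasibility. If the adaptive rule is used and $\rho_k\not\to\infty$, then $E_k\le\tau E_{k-1}$ for all large $k$, so $E_k\to0$. □

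By Proposition 2.1(b), for consistent linear constraints, every hyperbolic run with bounded primal iterates has bounded multipliers. This includes linear equalities written as two inequalities.

Feasibility has to be assumed in (b). Take $f=0$, $g(x)=x$, $\rho_{2j-1}=\rho_{2j}=j$, $x^{2j-1}=-2$ and $x^{2j}=1$. By (9), $\mu^k\to0$. This is therefore a run with $\varepsilon_k=\mu^k$, and it has an infeasible limit point.

### 3.2 PHR, exponential and log-sigmoid augmented Lagrangians

**Theorem 3.2** *Consider a run with $x^k\to x^*$. For the PHR and exponential methods, assume that $x^*$ is $0$-pseudonormal. For the log-sigmoid method, assume that $x^*$ is $\sigma$-pseudonormal for some $\sigma<\rho_1/2$. Then $\{\mu^k\}$ is bounded, and $(x^*,\mu^*)$ is a KKT pair for each of its limit points $\mu^*$.*

*Proof:* Assumption B1 follows from (7). For PHR, $\mu_i^k>0$ implies $\mu_i^k-\mu_i^{k-1}=\rho_kg_i(x^k)$, so B2(0) holds with $\theta=-1$. For the exponential method, it holds with $\theta=0$.

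For the log-sigmoid method, $Y_0(u(t,s))-Y_0(t)=s-\log\cosh s$. The function $\log\cosh$ is convex, vanishes at zero, and equals $s^2/2+O(s^4)$. Hence there is $r>0$ such that
$$\frac{\log\cosh(\rho_kv)}{\rho_k}\ge\frac{\log\cosh(\rho_1v)}{\rho_1}\ge\sigma v^2\qquad\text{for }|v|\le r.$$
So B2($\sigma$) holds with $\theta=0$. The conclusion follows from Theorem 2.1, (2) and (7). □

For PHR, convergence cannot be replaced by boundedness as it was in Theorem 3.1. Take $f(x)=-(x+1)^2/2$, $g(x)=(x,1-x)$, $\rho_k=1$ and $\mu^0=(1,1)$. The points $x^{2j+1}=2$ and $x^{2j}=-1$ are exactly stationary for their subproblems, with
$$\mu^{2j}=(j+1,\ j+1),\qquad\mu^{2j+1}=(j+3,\ j).$$
The multipliers are unbounded although $C(2)=C(-1)=\{0\}$.

## 4 Necessity of the constraint qualifications

We now show that every constraint system violating the relevant condition at a feasible point admits a run with unbounded multipliers.

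**Theorem 4.1** *Let $x^*$ be feasible, $\rho>0$ and $\mu^0>0$. Consider one of the following cases:*

- *the method is hyperbolic and $x^*$ is not quadratically pseudonormal;*
- *the method is exponential and $x^*$ is not $0$-pseudonormal;*
- *the method is log-sigmoid and $x^*$ is not $(\rho/2)$-pseudonormal.*

*Then there are a continuously differentiable $f$ and a run starting from $\mu^0$, with $\rho_k\equiv\rho$ and $\varepsilon_k\equiv0$, such that $x^k\to x^*$ and $\{\mu^k\}$ is unbounded. The same sequences form a run for $f\equiv0$ with suitable $\varepsilon_k\to0$.*

*Proof:* *Part 1: reductions.* It suffices to find pairwise distinct points $x^k\ne x^*$, converging to $x^*$, such that the multipliers given by the update formula are unbounded and
$$v^k:=\nabla g(x^k)\mu^k\to0.$$
The assertion for $f\equiv0$ is then immediate. For the other assertion, choose pairwise disjoint balls with centers $x^k$ and radii $r_k\le1$. Let $\chi$ be smooth, supported in the open unit ball, and equal to $1$ near the origin. Define
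$$f(x):=-\sum_k\chi\Big(\frac{x-x^k}{r_k}\Big)(v^k)^T(x-x^k).$$
The terms have disjoint supports and $C^1$ norms $O(\|v^k\|)$, so the series converges in $C^1$. Moreover $\nabla f(x^k)=-v^k$, as required.

The multipliers of different constraints are updated independently. By (7), those of inactive constraints tend to zero. We may therefore delete the inactive constraints and assume that $g(x^*)=0$.

Put $A:=\nabla g(x^*)$ and $Q(\mu):=\|A\mu\|^2$. Write $\mu^+$ for the update of $\mu$ at a point $x$. We shall prove the following.

*Claim. Given $\nu>0$ and $\epsilon>0$, there is a finite nonempty sequence of updates starting from $\nu$, each satisfying*
$$\|x-x^*\|<\epsilon,\qquad\|(\nabla g(x)-A)\mu^+\|<\epsilon \tag{10}$$
*and $Q(\mu^+)<\max\{Q(\nu),2\epsilon\}$. The final vector $\mu$ satisfies $Q(\mu)<2\epsilon$ and $\|\mu\|_1>1/\epsilon$. The points used can be taken distinct and outside any given finite set.*

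Applying the claim successively with $\epsilon=1,\frac12,\frac13,\dots$ gives the required sequence.

To prove the claim, let $\theta=1$ for the hyperbolic method and $\theta=0$ otherwise. Define
$$\Lambda:=\sqrt p/\epsilon,\qquad W(\mu):=\|\mu\|_1e^{\Lambda Q(\mu)},\qquad M:=\max\{1/\epsilon,W(\nu)\},$$
and let $\mathcal B:=\{\mu>0:\|\mu\|_1\le M\}$. Set $\kappa=2M$, $0$ or $1/2$ in the three cases, respectively. By (8) and $0\le\log\cosh s\le s^2/2$,
$$s-\kappa s^2\le Y_\theta(u(t,s))-Y_\theta(t)\le s\qquad\text{for }0<t\le M. \tag{11}$$
Also, $u(t,s)=t+t^{1+\theta}s+O(s^2)$ as $s\to0$, uniformly for $0<t\le M$.

*Part 2: ascent steps.* In every case, $x^*$ is not $(\rho\kappa)$-pseudonormal. Hence there are points $z$ arbitrarily near $x^*$, each with some $\alpha\in C(x^*)$, such that
$$c:=\rho\sum_i\alpha_i\big(g_i(z)-\rho\kappa g_i(z)^2\big)>0.$$
Fix such $z$ and $\alpha$, with $z$ so near $x^*$ that, for every $\mu\in\mathcal B$, the update at $z$ satisfies (10) and $Q(\mu^+)<Q(\mu)+\epsilon$. Call this update an *ascent step*, and define
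$$H(\mu):=\sum_i\alpha_iY_\theta(\mu_i)-\frac c{2\epsilon}Q(\mu).$$
By (11), an ascent step from $\mathcal B$ increases $H$ by more than $c/2$.

*Part 3: correction steps.* Let $\mu\in\mathcal B$ satisfy $Q(\mu)\ge\epsilon$. For such vectors, $\|\mu\|_1$ is bounded away from zero. Put
$$d:=-A^TA\mu,\qquad q:=\sum_i\mu_i^{1+\theta}d_i^2.$$
Since $\mu^Td=-Q(\mu)$, the Cauchy-Schwarz inequality gives $\epsilon^2\le q\sum_i\mu_i^{1-\theta}$. Thus $q\ge\epsilon^2/\max\{p,M\}$. We also have
$$\sum_i\mu_i^{1+\theta}d_i\le\Lambda\|\mu\|_1\,q. \tag{12}$$
For $\theta=0$, the left side of (12) is negative. For $\theta=1$, it is at most $\|\mu\|_1\sqrt q$, and $q\ge\epsilon^2/p$ gives $\sqrt q\le\Lambda q$.

Consider the update at $x=x^*-\xi A\mu$. As $\xi\downarrow0$, uniformly over the vectors $\mu$ under consideration,
$$g(x)=\xi d+o(\xi),\qquad\mu_i^+=\mu_i+\xi\rho\,\mu_i^{1+\theta}d_i+o(\xi).$$
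Using $\nabla Q(\mu)=-2d$, (12), (11) and $\alpha^Td=0$, we obtain
$$\begin{aligned}
Q(\mu^+)&=Q(\mu)-2\xi\rho q+o(\xi),\\
\log W(\mu^+)&\le\log W(\mu)-\xi\rho\Lambda q+o(\xi),\\
H(\mu^+)&=H(\mu)+(c/\epsilon)\,\xi\rho q+o(\xi).
\end{aligned}$$
We can therefore fix $\xi>0$ and $c'>0$ such that this update always satisfies (10), strictly decreases $Q$ and $W$, and increases $H$ by more than $c'$. Call it a *correction step*.

*Part 4: proof of the claim.* Start from $\nu\in\mathcal B$. As long as $\mu\in\mathcal B$, take an ascent step if $Q(\mu)<\epsilon$, and a correction step otherwise. For a given $\mu$, the stated properties of each step are finitely many strict inequalities that depend continuously on $x$. So each point can be perturbed to avoid any finite set while keeping those properties.

The function $H$ is bounded above on $\mathcal B$, and each step increases it by more than $\min\{c/2,c'\}$. Hence the process leaves $\mathcal B$ after finitely many steps, with $\|\mu\|_1>M\ge1/\epsilon$.

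Before the first ascent step, $Q$ decreases and $\|\mu\|_1\le W(\mu)\le W(\nu)\le M$. Thus at least one ascent step occurs. After it, $Q<2\epsilon$, and all subsequent steps preserve this inequality. The claim is proved. □

Say that a method has *bounded multipliers at $x^*$* if, for every continuously differentiable $f$, every run of Algorithm 2.1 with $x^k\to x^*$ has a bounded dual sequence. Theorems 3.1, 3.2 and 4.1 give the following characterization.

**Corollary 4.1** *Let $x^*$ be feasible, and let $\sigma^*\in[0,+\infty]$ be the infimum of the values $\sigma$ for which $x^*$ is $\sigma$-pseudonormal.*

*(a) The hyperbolic method has bounded multipliers at $x^*$ if and only if $x^*$ is quadratically pseudonormal.*

*(b) The exponential method has bounded multipliers at $x^*$ if and only if $x^*$ is $0$-pseudonormal.*

*(c) The log-sigmoid method with constant penalty $\rho$ has bounded multipliers at $x^*$ if $\rho>2\sigma^*$, and does not if $\rho<2\sigma^*$.*

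By Example 2.1(b), neither quasinormality nor the error bound condition guarantees bounded multipliers for the hyperbolic method, even with polynomial constraints. This contrasts with the safeguarded PHR method [2].

The system $g(x)=(x,\ x^2-x)$ at $x^*=0$ separates the three multiplicative methods. Here (3) reduces to $x^2\le\sigma x^2(2-2x+x^2)$, so $\sigma^*=1/2$. The hyperbolic method has bounded multipliers at the origin and the exponential method does not. The log-sigmoid method has them for $\rho>1$ but not for $\rho<1$.

## 5 Conclusions

For the hyperbolic method, dual boundedness requires neither convergence of the primal sequence nor strong-quasinormality. A bounded primal sequence with quadratically pseudonormal limit points is enough. At feasible points, no weaker condition serves for all objectives and all penalty sequences allowed by Algorithm 2.1.

Our necessity results concern feasible points, multiplicative updates and constant penalty parameters. We have not determined the weakest condition at infeasible points, or the weakest condition when only the adaptive rule is allowed. The borderline case $\rho=2\sigma^*$ of the log-sigmoid method is also not settled in general.
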